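# Self-Certifying Gaussian Error Bars for Free Energy Differences from Independent Samples of Any Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

The error in a computed free energy difference depends on parts of the distribution that a finite run may never visit. We show that this error can nevertheless be calibrated from the data, provided that the samples are independent, the energies are finite, and both end states are sampled. Pooling the samples of $K$ states gives two estimates whose means enclose the true value. Let $G$ be their difference, let $n_0,n_1$ be the sample sizes of the end states, and put $\eta=(G+1/n_0+1/n_1)/\sqrt G$. We establish:

(i) a Gaussian law of variance $G$ for the error of their midpoint. In particular, the probability that $\eta\le t$ and the Gaussian interval misses exceeds its nominal value by at most $Ct$. The constant $C$ is absolute, though we do not evaluate it. Nothing is assumed about overlaps, tails, $K$, or the intermediate sample sizes;

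(ii) the same guarantee for the error bars reported by Bennett's method and its multistate extension, with an extra factor $K$ in the diagnostic;

(iii) fully explicit confidence intervals that hold simultaneously at all stages of a run with a predetermined sampling schedule.

## I. Introduction

Free energy differences are computed for ligand binding, solvation and phase stability, and are extracted from single-molecule pulling data. In each case one must decide, from the run itself, whether the answer has converged. Inaccurate force fields and slow conformational sampling complicate that decision. This report sets both aside and treats only the error due to a finite number of independent samples.

Zuckerman and Woolf [1] analyzed this error for the exponential average of work values [2]. By deleting one datum at a time, they showed that the mean estimate decreases toward the true value. They also found a universal large-sample relation between bias and variance. The ratio is $1/2$ when the Boltzmann factor has finite variance, and it depends on the Lévy index otherwise. They closed by pointing to the task of understanding convergence. Their relation cannot settle that task alone, because one-directional data do not reveal whether the asymptotic regime has been reached (see also [3]).

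In practice both end states are usually sampled, together with intermediates. The data are then combined by Bennett's method [4] or its multistate form, MBAR [5]. The large-sample theory for a fixed number $K$ of states is well developed [6–8], and a convergence measure for two states was proposed in [9].

The closest finite-sample work is that of Micaletto [10]. For $K=2$ he proves a Berry–Esseen bound. For general $K$ he proves a Bernstein bound, once the sample size exceeds a multiple of $K$ times the largest resistance in the network of overlaps. These results involve the unknown population overlaps. As he notes, they neither certify a given run nor control the reported standard error.

This report gives such a certificate. From the pooled data we form an estimate $\bar F$ of the dimensionless free energy difference $f$, a gap $G$, and a diagnostic $\eta$. For independent samples and finite energies, with both end states sampled, we prove

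$$
\mathbb P\big(\eta\le t,\ |\bar F-f|>z\sqrt G\big)\le 2[1-\Phi(z)]+Ct \qquad (t>0,\ z\ge0). \tag{1.1}
$$

Here $\Phi$ is the standard Gaussian distribution function. The same constant $C$ serves for all Hamiltonians, all $K$ and all sample sizes. The result covers situations in which the classical variance formula does not describe the error, including one where $K$ is proportional to the number of data. Moreover, $\langle G\rangle/2$ is exactly the average magnitude of the biases of the two estimates. Thus (1.1) is a finite-sample, two-sided counterpart of the universal relation of [1].

Several ingredients are borrowed. Permanents are the likelihoods of unlabelled samples [11], and their link with matrix scaling is studied in [12]. Our estimates come from Rao–Blackwell conditioning, and we claim no novelty for that step. Related constructions include unbiased bridge estimates [13] and forward–reverse bounds [14]. We also use stable polynomials [15,16], Darroch's rule for the mode [17], and Stein's method [18]. Self-normalized Berry–Esseen bounds for independent sums are classical [19]. The main new step is to show that the deletion construction of [1], applied to two end states at once, gives a Stein identity whose kernel is the observable gap.

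Section II defines the estimates, and Sec. III reduces $K$ states to two. Section IV analyzes the deletion of a sample, and Sec. V proves the Gaussian law. Sections VI and VII treat MBAR and running estimates. Examples are in Sec. VIII and a discussion is in Sec. IX.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute unless stated otherwise. They may change from line to line.

## II. Free-Energy Estimates from Pooled Samples

Let states $a=0,\dots,K-1$, with $K\ge2$, have Boltzmann factors $q_a=e^{-\mathcal H_a/k_BT}>0$ on a $\sigma$-finite measure space $(\Omega,\nu)$. Assume $0<Z_a=\int q_a\,d\nu<\infty$. We draw $n_a\ge1$ samples from $q_a/Z_a$, all independently, and set $N=\sum_a n_a$. The target is

$$f=\Delta F/k_BT=\log(Z_0/Z_1).$$

These are the only standing assumptions. Forward and reverse switching is included through the Crooks relation [20]: take $\nu$ to be the law of the forward work $w$, with $q_0=1$ and $q_1=e^{-w}$.

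Let $x=(x_1,\dots,x_N)$ be the samples in random order, without their labels. For a vector $m$ of counts summing to $N$, define

$$
P_x(\xi)=\prod_{i}\sum_a \xi_a q_a(x_i),\qquad
M_m(x)=\partial^mP_x=\sum_{\pi}\prod_i q_{a_i}(x_{\pi(i)}). \tag{2.1}
$$

Here $\pi$ runs over permutations, and the list $(a_i)$ contains each state $a$ exactly $m_a$ times. If the counts are $m$, then $x$ has density $M_m(x)/(N!\prod_a Z_a^{m_a})$.

Let $e_a$ be the unit vectors and put $\delta=e_1-e_0$. Define

$$
F_j=\log\frac{M_{n+j\delta}}{M_{n+(j+1)\delta}},\qquad F^+=F_0,\qquad F^-=F_{-1},\qquad \bar F=\tfrac12(F^++F^-),
$$

$$
G=F^+-F^-,\qquad R=G+\frac1{n_0}+\frac1{n_1},\qquad \eta=\frac{R}{\sqrt G}. \tag{2.2}
$$

We show below that $G\ge0$, and we set $\eta=\infty$ when $G=0$. Note that $G\le R\le\eta^2$.

Put $u=f-F^+$. By the density formula, $e^u$ is the likelihood ratio of the counts $n+\delta$ against the counts $n$. Hence, for bounded $H$,

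$$
\langle e^{u}H(x)\rangle_n=\langle H(x)\rangle_{n+\delta}. \tag{2.3}
$$

These estimates are tied to the familiar ones as follows. Select some labelled samples, assign them new labels, and multiply the ratios $q_{\rm new}/q_{\rm old}$ at those samples. Given $x$, each labelling has probability proportional to its term in (2.1). Therefore

$$
\Big\langle \prod q_{\rm new}/q_{\rm old}\ \Big|\ x\Big\rangle=M_m(x)/M_n(x), \tag{2.4}
$$

where $m$ is the new vector of counts.

Let $F_{\rm fwd}$ and $F_{\rm rev}$ be the staged exponential-average estimates of $f$ along any path of distinct states from 0 to 1, run in the two directions. By (2.4), $e^{-F^+}=\langle e^{-F_{\rm fwd}}|x\rangle$ and $e^{F^-}=\langle e^{F_{\rm rev}}|x\rangle$. Jensen's inequality gives

$$
\langle F_{\rm rev}\rangle\le\langle F^-\rangle\le f\le\langle F^+\rangle\le\langle F_{\rm fwd}\rangle, \tag{2.5}
$$

with infinite values allowed. Thus $\langle G\rangle$ is the sum of the magnitudes of the two biases. It is at most the mean hysteresis along any such path.

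## III. Effective Work Values

### A. Reduction to two states

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Differentiating, or fixing a variable at a real value, preserves stability unless the result vanishes identically [15, Lemma 2.4]. A stable $Q$ also satisfies $\operatorname{Im}(\partial_aQ/Q)\le0$ in that region, as one sees by factoring it in $\xi_a$.

The polynomial $P_x$ is stable. Write $L=n_0+n_1$ and $k=n_1$. Then

$$
g_x(\xi)=\partial_2^{n_2}\cdots\partial_{K-1}^{n_{K-1}}P_x(1,\xi,0,\dots,0)
=\sum_{j=-n_1}^{n_0}\frac{M_{n+j\delta}\ \xi^{k+j}}{(n_0-j)!\,(n_1+j)!}
$$

has positive coefficients and only real roots. Hence

$$
g_x(\xi)\propto\prod_{l=1}^{L}(1+\xi e^{-w_l}). \tag{3.1}
$$

We call the $w_l$ *effective work values*. For $K=2$ they are the actual work values. Newton's inequalities applied to (3.1) show that $F_j$ is nondecreasing in $j$, so $G\ge0$.

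For a polynomial $g$ with positive coefficients, its *law at tilt* $\theta$ is the distribution with generating function $g(e^\theta\xi)/g(e^\theta)$. For (3.1), this is the law of a sum $S$ of independent Bernoulli variables with means $p_l=1/(1+e^{w_l-\theta})$. We write $b_j=\mathbb P(S=j)$, and $S_{-l}$ for the sum without its $l$th term. At every tilt,

$$
F_j=\theta+\log\frac{b_{k+j}}{b_{k+j+1}}+\log\frac{n_0-j}{n_1+j+1}. \tag{3.2}
$$

**Lemma 1.** *Let $g$ have the form (3.1). Let $\tilde g$ have positive coefficients and degree one less, with $\operatorname{Im}(\tilde g/g)\le0$ in the upper half-plane. At each tilt, the law of $\tilde g$ is a mixture $\sum_l\lambda_l\,\mathrm{Law}(S_{-l})$. The weights are unique if equal roots receive equal weights.*

*Proof.* A multiple pole of $\tilde g/g$, or a negative residue, would produce a positive imaginary part nearby. So $\tilde g$ is a nonnegative combination of the polynomials $g/(1+\xi e^{-w_l})$. Uniqueness is that of partial fractions. ∎

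### B. Sums of Bernoulli variables

Let $S$ have mean $\mu$ and variance $v$. The sequence $b_j$ is log-concave, and each of its modes is at distance less than 1 from $\mu$ [17]. Thus

$$
b_j\ge b_{j+1}\ \text{ if } j\ge\mu,\qquad b_{j-1}\le b_j\ \text{ if } j\le\mu. \tag{3.3}
$$

When $\mu=k$ is an integer, put $\rho=\log[b_k^2/(b_{k-1}b_{k+1})]$.

**Lemma 2.** *(a) If $v\ge C$ and $|j-\mu|\le3$, then $b_j=(2\pi v)^{-1/2}[1+O(1/v)]$.*

*(b) If $v\ge C$ and $\mu=k$, then $\rho=1/v+O(1/v^2)$.*

*(c) If $\mu=k$ and $v\le v_1$, then $\rho$ has a positive lower bound depending only on $v_1$.*

*Proof.* Let $\phi(s)=\langle e^{is(S-\mu)}\rangle$. On $[-\pi,\pi]$ we have $|\phi|\le e^{-v(1-\cos s)}\le e^{-vs^2/5}$. For $|s|\le1$, expanding each factor gives $\log|\phi|=-vs^2/2+O(vs^4)$ and $\arg\phi=O(v|s|^3)$. Hence on $[-\pi,\pi]$,

$$
\operatorname{Re}\big[\phi(s)e^{-is(j-\mu)}\big]=e^{-vs^2/2}+O\big((s^2+vs^4+v^2s^6)e^{-vs^2/5}\big).
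$$

Integration gives (a). For $j=\mu=k$, integration against $2-2\cos s$ gives

$$(2b_k-b_{k-1}-b_{k+1})/b_k=1/v+O(1/v^2).$$

Since $b_{k\pm1}/b_k=1+O(1/v)$, part (b) follows.

For (c), let $A$ and $B$ be independent copies of the set of successes conditioned on $S=k$, and put $D=|A\setminus B|$. Group pairs of sets by their union and intersection. Since $\binom{2D}{D+1}/\binom{2D}{D}=D/(D+1)$,

$$
e^{-\rho}=\Big\langle \frac{D}{D+1}\Big\rangle\le\frac{\langle D\rangle}{\langle D\rangle+1}.
$$

With $A^*=\{l:p_l>1/2\}$, we have $\langle D\rangle\le\langle|A\triangle A^*|\rangle\le2v/b_k$. Finally $b_k\ge c/\sqrt{1+v}$, by (3.3) and Chebyshev's inequality. ∎

### C. Bennett's equations with shifted counts

For real $s\in(-n_1,n_0)$, put $m=n+s\delta$. Determine $\theta(s)\in\mathbb R^K$, with $\theta_0=0$, from

$$
\sum_i p_{ia}=m_a,\qquad p_{ia}=\frac{e^{\theta_a}q_a(x_i)}{\sum_b e^{\theta_b}q_b(x_i)}. \tag{3.4}
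$$

The solution is unique and smooth in $s$, since it minimizes a coercive function with positive definite Hessian. Define

$$
\hat F(s)=\theta_1(s)+\log\frac{m_0}{m_1},\qquad \hat R(s)=\theta_1'(s),\qquad
\hat V(s)=\hat F'(s)=\hat R(s)-\frac1{m_0}-\frac1{m_1}. \tag{3.5}
$$

Then $\hat R=\delta^{T}\Lambda^{+}\delta$, where $\Lambda=\sum_i(\operatorname{diag}p_i-p_ip_i^{T})$ and $+$ denotes the pseudoinverse. An omitted argument means $s=0$. Thus $\hat F$ is the MBAR estimate and $\hat V$ is its usual reported variance [5,7].

The next lemma is a form of self-concordance [21]. The electrical interpretation of $\hat R$ appears in [10].

**Lemma 3.** *For every $s$, we have $\hat V\ge0$, $|(1/\hat R)'|\le1$ and $|\hat V'|\le3\hat R\hat V$. Consequently, for $|s|\hat R(0)\le1/2$, both $\hat R(s)$ and $\hat V(s)$ equal their values at $0$ times $1+O(|s|\hat R(0))$.*

*Proof.* The vector $\varphi=\theta'$ solves $\Lambda\varphi=\delta$. Since $\Lambda$ is a graph Laplacian, the maximum principle gives $0=\varphi_0\le\varphi_a\le\varphi_1=\hat R$. Put $d_{ia}=\varphi_a-\sum_bp_{ib}\varphi_b$, so that $|d_{ia}|\le\hat R$. Then

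$$
\sum_ip_{ia}d_{ia}=\delta_a,\qquad \hat R=\sum_{i,a}p_{ia}d_{ia}^2,\qquad \hat R'=-\varphi^T\Lambda'\varphi=-\sum_{i,a}p_{ia}d_{ia}^3 .
$$

Thus $|\hat R'|\le\hat R^2$. Now center by setting $\tilde d_{ia}=d_{ia}-\delta_a/m_a$. The last two identities become

$$
\hat V=\sum_{i,a}p_{ia}\tilde d_{ia}^{\,2},\qquad \hat V'=-\sum_{i,a}p_{ia}\tilde d_{ia}^{\,2}\,(d_{ia}+2\delta_a/m_a).
$$

The first shows that $\hat V\ge0$, and hence that $1/m_0,1/m_1\le\hat R$. The second then gives the bound on $\hat V'$. ∎

Apply this construction to the two-state problem whose work values are the $w_l$. Denote the resulting $\theta_1,\hat F,\hat R,\hat V$ by $\vartheta,\tilde F,r,V$. At tilt $\vartheta(s)$, the sum $S$ has mean $k+s$. Let $v$ be its variance, $\bar p$ the average of the $p_l$, and $\Sigma=\sum_l(p_l-\bar p)^2$. Since $v+\Sigma=m_0m_1/L$,

$$
r=\frac1v,\qquad V=\frac{\Sigma}{v(v+\Sigma)},\qquad \tilde\eta:=\frac r{\sqrt V}=\Big(\frac1v+\frac1\Sigma\Big)^{1/2}. \tag{3.6}
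$$

By (3.2), $G=\rho-\log(1+1/n_0)-\log(1+1/n_1)$. In particular $\rho\le R$, so by Lemma 2(c) a small $R$ forces a small $r$. Parts (a) and (b) now show that, whenever $R\le c$ or $r\le c$,

$$
G=V+O(r^2),\qquad R=r+O(r^2),\qquad F^+=\tilde F+O(r). \tag{3.7}
$$

Equation (3.6) explains the diagnostic. Roughly, $v$ counts effective samples that could belong to either end state, and $\Sigma$ counts those that tell the states apart. The diagnostic is small when both counts are large.

## IV. Deletion of a Single Sample

Draw $N+1$ samples with counts $n+e_1$, and let $y$ be the pooled data. Removing a sample of state 1 leaves counts $n$. Removing a sample of state 0 leaves counts $n+\delta$. Given $y$, the removed point is $y_i$ with respective probabilities

$$
\omega_i=\frac{q_1(y_i)M_n(y_{-i})}{M_{n+e_1}(y)},\qquad
\omega_i'=\frac{q_0(y_i)M_{n+\delta}(y_{-i})}{M_{n+e_1}(y)} .
$$

Equation (2.3) therefore becomes

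$$
\langle(e^u-1)H\rangle_n=\Big\langle\sum_i(\omega_i'-\omega_i)H(y_{-i})\Big\rangle_{n+e_1}. \tag{4.1}
$$

Let $u_i,r_i,V_i,\tilde\eta_i$ be the statistics of $y_{-i}$, always computed with the counts $n$. Let $r_*,V_*,G_*$ be those of $y$, computed with the counts $n+e_1$.

**Lemma 4.** *Suppose that $\tilde\eta_i\le c$ for at least one $i$. Then all the $\tilde\eta_i$ and $r_*/\sqrt{V_*}$ lie within a factor 2 of one another. There is a number $u_*$, independent of $i$, such that*

$$
|u_i-u_*|\le Cr_*,\qquad |V_i-V_*|+|r_i-r_*|\le Cr_*^2\quad\text{for all } i, \tag{4.2}
$$

$$
\sum_i(\omega_i+\omega_i')\big[(u_i-u_*)^2+|V_i-V_*|\big]\le Cr_*V_*, \tag{4.3}
$$

$$
\sum_i(\omega_i'-\omega_i)u_i=V_*+O(r_*^2). \tag{4.4}
$$

*Proof.* Work at the tilt where the sum $S$ belonging to $g_y$ has mean $k+1$. In this proof $p_l,\bar p,v,\Sigma$ refer to that sum, so $v=1/r_*$. Put $d_l=p_l-\bar p$.

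*Step 1: a real deletion is a mixture of effective deletions.* The polynomial

$$\Big[\xi'+\sum_a\xi_aq_a(y_i)\Big]P_{y_{-i}}(\xi)$$

is stable, and hence so is $g_y(\xi)+\xi'g_{y_{-i}}(\xi)$. It follows that $\operatorname{Im}(g_{y_{-i}}/g_y)\le0$ in the upper half-plane.

By Lemma 1, the Bernoulli sum $S^{(i)}$ belonging to $y_{-i}$ has law $\sum_l\lambda_{il}\mathrm{Law}(S_{-l})$. Write $E_i$ and $\mathrm{Var}_i$ for the mean and variance under the weights $\lambda_{il}$. Put $\zeta_i=E_id^2\le1$.

*Step 2: the change in $V$.* The sum $S^{(i)}$ has mean $k+1-E_ip\in(k,k+1)$ and variance $v-E_i[p(1-p)]+\mathrm{Var}_i\,p$. These two moments determine its value of $\Sigma$ at the present tilt, which is

$$
\Sigma-\zeta_i-\mathrm{Var}_i\,p-(E_id)^2/L=\Sigma+O(\zeta_i).
$$

To compute $r_i$ and $V_i$, we shift the mean to $k$, a distance less than 1. Lemma 3 gives $|1/r_i-1/r_*|\le2$ for every $i$.

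The hypothesis makes one $r_i$ small, because $r_i\le\tilde\eta_i^2$. So $r_*$ is small, and the second bound in (4.2) follows. For that same $i$ we have $r_i^2\le c^2V_i$, which gives the assertion about the factor 2. Equation (3.6) and Lemma 3 also give

$$
V_i=[1+O(r_*)]\frac{\Sigma+O(\zeta_i)}{v(v+\Sigma)},\qquad\text{so}\qquad |V_i-V_*|\le C(r_*V_*+r_*^2\zeta_i). \tag{4.5}
$$

*Step 3: the change in $u$.* By Lemma 2(a), every probability in this step equals $(2\pi v)^{-1/2}[1+O(r_*)]$. Put $\tau_l=\mathbb P(S_{-l}=k+1)/\mathbb P(S_{-l}=k)$.

For $l\ne l'$, let $\beta_j$ be the law of $S$ with both terms removed. Then $\tau_l$ and $\tau_{l'}$ are the values at $p_{l'}$ and $p_l$ of

$$
p\mapsto\frac{(1-p)\beta_{k+1}+p\beta_k}{(1-p)\beta_k+p\beta_{k-1}}.
$$

This function has derivative $O(r_*)$. Choosing $l_0$ to minimize $|d_l|$, we obtain $|\tau_l-\tau_{l_0}|\le Cr_*|d_l|$.

By (3.2), $e^{u_i}$ is a factor independent of $i$ times $\mathbb P(S^{(i)}=k+1)/\mathbb P(S^{(i)}=k)$. This ratio is an average of the $\tau_l$ with weights at most $2\lambda_{il}$. Define $u_*$ by replacing the ratio with $\tau_{l_0}$. Then

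$$
|u_i-u_*|\le Cr_*\sqrt{\zeta_i}, \tag{4.6}
$$

which completes (4.2).

*Step 4: the average of $\zeta_i$.* The product rule gives $g_y'=\sum_iq_1(y_i)g_{y_{-i}}$. So the law of $g'_y$ is a mixture of the laws of the $S^{(i)}$, with some weights $\tilde\omega_i$. By (3.1) it is also the mixture of the laws of the $S_{-l}$ with weights $p_l/(k+1)$. Uniqueness in Lemma 1 gives $\sum_i\tilde\omega_i\lambda_{il}=p_l/(k+1)$.

Furthermore $\omega_i\propto\tilde\omega_i\,\mathbb P(S^{(i)}=k)$, so $\omega_i\le2\tilde\omega_i$. Therefore $\sum_i\omega_i\zeta_i\le2\Sigma/(k+1)$.

Differentiating in $\xi_0$ instead gives $(L+1)g_y-\xi g_y'=\sum_iq_0(y_i)g_{y_{-i}}$. Its mixture weights are $(1-p_l)/n_0$. The same argument, now with $\mathbb P(S^{(i)}=k+1)$, gives $\sum_i\omega'_i\zeta_i\le2\Sigma/n_0$. Together,

$$
\sum_i(\omega_i+\omega_i')\zeta_i\le\frac{2\Sigma}{v+\Sigma}=\frac{2V_*}{r_*}.
$$

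With (4.5) and (4.6), this proves (4.3).

*Step 5: the mean displacement.* Expanding a permanent along one column gives $\sum_iq_a(y_i)M_m(y_{-i})=M_{m+e_a}(y)$. This yields the exact identity

$$
\Big(\sum_i\omega_ie^{u_i}\Big)\Big(\sum_i\omega_i'e^{-u_i}\Big)
=\frac{M_{n+e_1+\delta}(y)\,M_{n+e_1-\delta}(y)}{M_{n+e_1}(y)^2}=e^{-G_*}. \tag{4.7}
$$

Take logarithms and use (4.2) to get $\sum_i(\omega'_i-\omega_i)u_i=G_*+O(r_*^2)$. Equation (3.7), applied to $y$, gives (4.4). ∎

## V. Universal Gaussian Fluctuations

Fix a smooth nonincreasing function $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty]$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every system and all sample sizes as in Sec. II, and every $t>0$,*

$$
\sup_z\Big|\Big\langle\chi(\eta/t)\Big[\mathbf 1\{\bar F-f\le z\sqrt G\}-\Phi(z)\Big]\Big\rangle\Big|\le Ct. \tag{5.1}
$$

*In particular, (1.1) holds, and*

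$$
\sup_z\big|\mathbb P(\bar F-f\le z\sqrt G)-\Phi(z)\big|\le Ct+\mathbb P(\eta>t). \tag{5.2}
$$

*Proof.* Put $X=u/\sqrt V$ and $\kappa_t=\chi(\tilde\eta/t)$. We first show that

$$
D(t):=\sup_z\big|\langle\kappa_t[\mathbf 1\{X\le z\}-\Phi(z)]\rangle\big|\le Ct. \tag{5.3}
$$

We may assume $t\le t_0$, a small absolute constant. Since $r=V+1/n_0+1/n_1$, the cutoff $\kappa_t$ is a function of $V$ alone, and $|\partial_V\kappa_t|\le C/V$. On its support, $V$ is bounded away from zero and $\sqrt V\le2t$.

*Step 1: a Stein identity.* Let $H(u,V)$ be bounded and continuously differentiable, with $\partial_uH$ Lipschitz in $u$. Suppose that $H=0$ wherever $\tilde\eta\ge2t$. Define

$$
\mathcal DH=V^{3/2}|\partial_VH|+V^{3/2}|\partial_u^2H|+V|\partial_uH|.
$$

Let $B$ be the box $|u'-u|\le C_1r$, $|V'-V|\le C_1r^2$ about $(u,V)$, where $C_1$ is a sufficiently large absolute constant. We claim that

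$$
\big|\langle(e^u-1)H\rangle-\langle V\partial_uH\rangle\big|\le Ct\,\Big\langle\mathbf 1\{\tilde\eta\le4t\}\sup_B\mathcal DH\Big\rangle. \tag{5.4}
$$

Condition on $y$ in (4.1). If every $\tilde\eta_i\ge2t$, then $y$ contributes to neither term on the left of (5.4). Otherwise Lemma 4 applies, and every $\tilde\eta_i\le4t$.

Let $\|\cdot\|$ be the supremum over the smallest box containing $(u_*,V_*)$ and all the $(u_i,V_i)$. For any $i$ and $j$,

$$
H(u_i,V_i)=H(u_*,V_j)+(u_i-u_*)\,\partial_uH(u_*,V_j)+O\big(|V_i-V_j|\,\|\partial_VH\|+(u_i-u_*)^2\|\partial_u^2H\|\big).
$$

Multiply by $(\omega_i'-\omega_i)\omega_j$, sum over both indices, and use (4.2)–(4.4). The result is

$$
\sum_i(\omega_i'-\omega_i)H(u_i,V_i)=\sum_j\omega_jV_j\,\partial_uH(u_j,V_j)
+O\big(r_*V_*(\|\partial_VH\|+\|\partial_u^2H\|)+r_*^2\|\partial_uH\|\big).
$$

Here $r_*\le4t\sqrt{V_*}$. The box used for the norms lies inside the box $B$ of every deletion. On $B$ the variable $V$ changes only by a factor $1+O(t^2)$. Averaging over $y$ proves (5.4).

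*Step 2: a moment bound.* Take $H=\kappa_tV^{-1/2}\tanh X$. Then $\mathcal DH\le C$, so

$$\langle\kappa_t(e^u-1)V^{-1/2}\tanh X\rangle\le C.$$

The integrand is nonnegative, and $|e^u-1|\ge\frac12\min(|u|,1)$. Treating $|X|<1$ and $|X|\ge1$ separately gives the first bound below. The second follows from $\sqrt V\le2t$:

$$
\langle\kappa_t\min(|X|,V^{-1/2})\rangle\le C,\qquad \langle\kappa_t\min(|u|,1)\rangle\le Ct. \tag{5.5}
$$

After decreasing $t_0$, we may also use these bounds at $4t$.

*Step 3: smoothed indicators.* Let $\epsilon\ge t$. Let $h$ equal 1 to the left of $z$, equal 0 to the right of $z+\epsilon$, and be linear between. Put $\bar h=\int h\,d\Phi$.

The bounded solution of $\psi'(X)-X\psi(X)=h(X)-\bar h$ satisfies $|\psi|,|\psi'|,|X\psi|\le1$. This follows from [18, Lemma 2.3] by averaging over thresholds. Also $\psi''=\psi+X\psi'+h'$ almost everywhere.

Take $H=\kappa_t\,\chi(|u|)\,V^{-1/2}\psi(X)$. Then

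$$
V\partial_uH-(e^u-1)H=\kappa_t[h(X)-\bar h]+O\big(\kappa_t[\sqrt V+\min(|u|,1)]\big),
$$

$$
\mathcal DH\le C\,\mathbf 1\{|u|\le2\}\big(1+|X|+\epsilon^{-1}\mathbf 1\{z\le X\le z+\epsilon\}\big).
$$

When $\tilde\eta\le4t$, the variable $X$ changes on $B$ by $O(t+t^2|X|)$. If $|X|\le1/t$, this change is $O(t)$. If $|X|>1/t$, then $\epsilon^{-1}\le|X|$. In addition, $\mathcal DH$ vanishes on $B$ unless $|u|\le3$. In all cases,

$$
\sup_B\mathcal DH\le C\big(1+\min(|X|,V^{-1/2})+\epsilon^{-1}\mathbf 1\{|X-z|\le C\epsilon\}\big).
$$

Since $\mathbf 1\{\tilde\eta\le4t\}\le\kappa_{4t}$, we have

$$\mathbb P(\tilde\eta\le4t,\ |X-z|\le C\epsilon)\le C\epsilon+2D(4t).$$

Equations (5.4) and (5.5) now give

$$
|\langle\kappa_t[h(X)-\bar h]\rangle|\le Ct+C(t/\epsilon)D(4t).
$$

*Step 4: recursion in $t$.* Enclosing an indicator between two such functions $h$ yields

$$D(t)\le C_2\epsilon+C_2(t/\epsilon)D(4t),\qquad C_2\ge1.$$

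Choose $\epsilon=8C_2t$. Then

$$
\frac{D(t)}t\le8C_2^2+\frac12\,\frac{D(4t)}{4t}\qquad(t\le t_0).
$$

For $t>t_0$ we have $D(t)/t\le1/t_0$. Iteration gives $D(t)/t\le16C_2^2+1/t_0$, which proves (5.3).

*Step 5: return to $G$.* Suppose that either $\eta$ or $\tilde\eta$ is at most $2t$. By (3.7), both $G/V$ and $\eta/\tilde\eta$ equal $1+O(t^2)$. Hence $\chi(\eta/t)=\kappa_t+O(t^2)$, and

$$
(\bar F-f)/\sqrt G=-X[1+O(t^2)]+O(t).
$$

Shifting its argument by $O(t)$, or multiplying it by $1+O(t)$, changes $\Phi$ by $O(t)$ uniformly. So (5.3) implies (5.1). The two consequences follow from $\mathbf 1\{\eta\le t\}\le\chi(\eta/t)\le1$. ∎

## VI. The Error Bars Reported by MBAR

The next result involves only quantities that an MBAR calculation already produces. With the notation (3.5), put

$$\hat\eta=K\,\frac{\hat V+1/n_0+1/n_1}{\sqrt{\hat V}}.$$

**Theorem 2.** *Under the assumptions of Sec. II, inequalities (1.1) and (5.2) hold with $(\hat F,\hat V,\hat\eta)$ in place of $(\bar F,G,\eta)$, again with an absolute constant.*

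The proof needs a comparison between the original equations and the effective ones. We eliminate one variable at a time, in the manner of Gurvits [16].

**Lemma 5.** *For each $s$, we have $\theta_1(s)=\vartheta(s')$ for some $s'$ with $|s'-s|\le K-2$.*

*Proof.* Assign each $x_i$ independently to state $a$ with the probability $p_{ia}$ of (3.4). The resulting counts $S_a$ have means $m=n+s\delta$. Condition successively on $S_a=n_a$ for $a=2,\dots,K-1$.

At every stage, the generating polynomial $Q$ of the remaining counts is homogeneous and stable, and all coefficients of its degree are positive. At the end, $S_1$ has the law of $g_x$ at tilt $\theta_1(s)$.

Let $\mu_b$ be the current means. Summing over the remaining states, put

$$\Delta=\sum_b(\mu_b-m_b)_+=\sum_b(m_b-\mu_b)_+.$$

Initially $\Delta=0$. It suffices to show that each conditioning increases $\Delta$ by at most 1.

Consider the step for state $a$. For $b\ne a$, put $\mu_b^{(j)}=\langle S_b\,|\,S_a=j\rangle$. Apply Lemma 1 to $Q$ and $\partial_bQ$, with all variables except $\xi_a$ set to 1. Writing the law of $S_a$ as that of a Bernoulli sum $S$, we obtain

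$$
\frac{\mu_b^{(j)}}{\mu_b}=\sum_l\lambda_l\Big[1-p_l+p_l\frac{\mathbb P(S_{-l}=j-1)}{\mathbb P(S_{-l}=j)}\Big]^{-1}.
$$

This is nonincreasing in $j$ by log-concavity. By (3.3), it is at most 1 for $j\ge\mu_a+1$ and at least 1 for $j\le\mu_a-1$.

The total count is fixed, so $\sum_{b\ne a}(\mu_b^{(j)}-\mu_b^{(j+1)})=1$. If $n_a\ge\mu_a$, comparison with $j=n_a+1$ gives $\sum_{b\ne a}(\mu_b^{(n_a)}-\mu_b)_+\le1$. If $n_a<\mu_a$, comparison with $j=n_a-1$ gives $\sum_{b\ne a}(\mu_b-\mu_b^{(n_a)})_+\le1$. In either case $\Delta$ increases by at most 1. ∎

*Proof of Theorem 2.* Suppose that $\hat\eta\le t\le t_0$, and put $T=\hat V^{-1/2}$. Then $T\hat R\le t$ and $K\le tT$.

By Lemma 3, $\theta_1(T)-\theta_1(0)\le2T\hat R$. By Lemma 5, this difference is the integral of $r(s)$ over a subinterval of $[-2T,2T]$ of length at least $T/2$. So $r(s)\le4\hat R$ somewhere in that subinterval. Since $1/r$ is 1-Lipschitz, $r(s)\le8\hat R$ throughout $[-2T,2T]$.

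A second use of Lemma 5 gives

$$|\hat F(s)-\tilde F(s)|\le8K\hat R\le8t\sqrt{\hat V}\qquad\text{for } s=0,\,T.$$

Subtract the two cases, and apply Lemma 3 to the derivatives $\hat V(s)$ and $V(s)$:

$$
T\hat V[1+O(t)]=TV[1+O(t)]+O(t\,T\hat V).
$$

Thus $V=\hat V[1+O(t)]$ and $\tilde\eta\le C_3t$. With (3.7),

$$
(\hat F-f)/\sqrt{\hat V}=-X[1+O(t)]+O(t)\qquad\text{on }\{\hat\eta\le t\}.
$$

Since $\mathbf 1\{\hat\eta\le t\}\le\kappa_{C_3t}$, applying (5.3) to each tail proves both claims. ∎

## VII. Running Estimates: Explicit Bounds

The constant in Theorem 1 has not been evaluated. We therefore add an interval whose validity involves no unspecified constant. The construction combines the method of mixtures with time-reversed martingales [22].

For $j\ge1$ put

$$\pi_{\pm j}=\frac12\Big[\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}\Big],$$

and put $\pi_0=0$. These weights sum to 1. For $0<\gamma<1$, define

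$$
\mathcal E_N(f')=\sum_{j=-n_1}^{n_0}\pi_j\,e^{jf'}\frac{M_{n+j\delta}}{M_n},\qquad I_N=\{f':\mathcal E_N(f')<1/\gamma\}. \tag{7.1}
$$

The set $I_N$ is an interval, by convexity.

**Theorem 3.** *Let independent samples be collected on a predetermined schedule, along which new states may enter. With probability at least $1-\gamma$, the interval $I_N$ contains $f$ at every stage with $n_0,n_1\ge1$. Whenever $R\le c$, every $f'\in I_N$ satisfies*

$$
|f'-\bar F|\le C\big(\sqrt{G\ell}+R\ell\big),\qquad \ell=\log(1/\gamma)+\log\log(1/R). \tag{7.2}
$$

*Proof.* Let $\mathcal G_N$ be generated by the first $N$ samples without their order, together with each later sample individually. These $\sigma$-fields decrease with $N$.

By (2.4), for $0<j\le n_0$ the quantity $e^{jf}M_{n+j\delta}/M_n$ is the conditional mean, given $\mathcal G_N$, of a variable that does not depend on $N$. That variable is the product of $e^fq_1/q_0$ over the first $j$ samples of state 0, and it has mean 1. Negative $j$ is treated using state 1. Hence

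$$\langle\mathcal E_N(f)\,|\,\mathcal G_{N+1}\rangle\le\mathcal E_{N+1}(f),\qquad\langle\mathcal E_N(f)\rangle\le1.$$

Read backward from any finite horizon, $\mathcal E_N(f)$ is a nonnegative supermartingale. The maximal inequality gives the first claim on letting the horizon grow.

For the width, apply Lemma 3 and then (3.7) with the counts $n+j\delta$. This gives $F_j-F_{j-1}\le C(G+R^2)$ for $|j|\le1/(4R)$. In that range,

$$
e^{jf'}M_{n+j\delta}/M_n\ge\exp\big[j(f'-\bar F)-Cj^2(G+R^2)\big].
$$

Let $J=\lfloor\min\{1/(8R),\sqrt{\ell/G}\}\rfloor\ge1$. In (7.1), keep only the terms with $J\le|j|\le2J$ that have the sign of $f'-\bar F$. Their total weight is at least $c/\log^2(1/R)$, and each has $j^2(G+R^2)\le C\ell$. If (7.2) fails with a large enough constant, these terms alone exceed $1/\gamma$. ∎

In particular, a run may be stopped as soon as $I_N$ is short enough, without loss of validity.

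## VIII. Examples

Constants in this section may depend on the example.

### A. A fixed number of states

Fix the system, suppose that states 0 and 1 have different distributions, and let the ratios $n_a/N$ have positive limits. MBAR is consistent [6] and the $p_{ia}$ are bounded. So $N\hat R$ converges, and $N\hat V$ converges to the classical asymptotic variance.

That limit is positive. Indeed, inserting $\varphi=e_1/n_1-e_0/n_0$ into $\hat R=\max_\varphi(2\delta\cdot\varphi-\varphi^T\Lambda\varphi)$ gives

$$\hat V\ge\sum_i(p_{i1}/n_1-p_{i0}/n_0)^2.$$

The proof of Theorem 2 and (3.7) then show that $G/\hat V\to1$ and that $\eta$ has order $N^{-1/2}$. The intervals of Theorem 1 are asymptotically no wider than the classical ones.

### B. The order $t$ cannot be improved

Let $\Omega$ have two points, with $q_0=(2,1)$, $q_1=(1,2)$ and $n_0=n_1=n$. By Lemma 2(a), the pooled data split evenly between the points with probability of order $n^{-1/2}$.

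On that event $v=4n/9$ and $\Sigma=n/18$, so $\eta\le t:=5/\sqrt n$ for large $n$. The function of $z$ in (5.1) therefore has a jump of order $t$.

### C. Long-tailed work distributions

Suppose that the forward work satisfies $\mathbb P(e^{-w}>y)\sim Ay^{-\alpha}$ with $1<\alpha<2$. This is the Lévy regime of [1]. Use $n$ forward and $k$ reverse switches, with

$$n^{(\alpha-1)/\alpha}\ll k\ll n.$$

At the tilt $f+\log(k/n)$ we have $p_l=kY_l/(n+kY_l)$, where $Y=e^{f-w}$. The reverse law has density $Y$ relative to the forward law. It follows that $\sum_lp_l$ has mean $k$ and variance at most $k$. Likewise $\sum_lp_l(1-p_l)$ has mean at least $ck$ and variance at most $k$. By Lemma 3, with probability tending to 1, $v\ge ck$ and $\vartheta$ differs from this tilt by $o(1)$.

The number of reverse samples with $Y>n/k$ is binomial, with mean at least $cn^{1-\alpha}k^\alpha\to\infty$. Each contributes at least $1/4-o(1)$ to $\Sigma$. By (3.6) and (3.7), $\eta\to0$ in probability.

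A vanishing fraction of reverse switches thus restores the Gaussian law.

### D. Many states with one sample each

Take $J=K-2$ intermediate states, each with one sample, and let $n_0=n_1=J$. Let $\Omega$ consist of $J$ pairs of points, each pair having a left and a right member. Let $q_0=1$ on the left points, $q_1=1$ on the right points, and $q_a=1$ on the $a$th pair. All other values equal $\epsilon$, which tends to zero sufficiently fast as $J\to\infty$. The end states then have essentially no direct overlap.

Let $A_a$ and $B_a$ be the left and right occupation numbers of pair $a$. As $\epsilon\to0$,

$$g_x(\xi)\to\prod_a\xi^{B_a-1}(B_a+A_a\xi).$$

For large $J$, the total $A_a+B_a$ is 1 plus a Poisson variable of mean 2, and it is split by fair coin tosses. At tilt 0, the mean and variance of $S$ change by $O(1)$ when one sample is changed, so both concentrate. In probability, the mean is $J+O(\sqrt J)$ and the variance is

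$$
\sum_a\frac{A_aB_a}{(A_a+B_a)^2}=\frac{1+e^{-2}}8\,J+o(J).
$$

Lemma 3 and (3.7) give

$$JG\to\frac{8}{1+e^{-2}}-2\approx5.05,$$

so $\eta$ has order $J^{-1/2}$. By Theorem 1, $\sqrt J(\bar F-f)$ is asymptotically Gaussian with this variance.

The classical formula, evaluated with the exact overlaps, sees $J$ parallel paths of resistance 6. It gives $6-2=4$ instead. The gap thus supplies the correct error bar for $\bar F$ where that formula does not.

## IX. Summary and Discussion

For independent samples with finite energies that include both end states, one observable number plays two roles. The mean of $G$ is exactly the total bias of an upper and a lower estimate. Its observed value is the variance in the Gaussian law for the error, to an accuracy measured by the observable $\eta$. The link between the two roles is the exact deletion identity (4.7). The number of states drops out because any network reduces to a list of effective work values.

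Sampling both end states is essential. A region carrying a fraction of order $1/n_1$ of state 1, and almost no weight in the other states, is missed with appreciable probability. Missing it shifts the answer by order $1/n_1$; compare [10, Proposition 9]. This explains the terms $1/n_0$ and $1/n_1$ in $\eta$, and why a very small error bar is not itself evidence of convergence.

Several limitations remain. We have not treated correlated samples or adaptively chosen Hamiltonians. Theorems 1 and 2 give no numerical threshold until their constant is evaluated, whereas the interval of Theorem 3 is usable as it stands. We do not claim that $\bar F$ has the least possible variance when $K$ grows. Finally, the quantities $M_m$ take $O(N^2)$ operations for two states and polynomial time for fixed $K$. For general $K$ they are permanents, which admit polynomial-time randomized approximation [23] but are costly. Theorem 2 avoids that cost at the price of the factor $K$.

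## References

1. D. M. Zuckerman and T. B. Woolf, J. Stat. Phys. **114**, 1303 (2004); arXiv:physics/0208015.
2. C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997); Phys. Rev. E **56**, 5018 (1997).
3. S. Chatterjee and P. Diaconis, Ann. Appl. Probab. **28**, 1099 (2018).
4. C. H. Bennett, J. Comput. Phys. **22**, 245 (1976).
5. M. R. Shirts and J. D. Chodera, J. Chem. Phys. **129**, 124105 (2008).
6. R. D. Gill, Y. Vardi and J. A. Wellner, Ann. Statist. **16**, 1069 (1988).
7. A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae and Z. Tan, J. R. Stat. Soc. B **65**, 585 (2003).
8. X. S. Li, B. Van Koten, A. R. Dinner and E. H. Thiede, arXiv:2203.01227.
9. A. M. Hahn and H. Then, Phys. Rev. E **81**, 041117 (2010).
10. G. Micaletto, *Finite-sample bounds for estimating normalizing constants by classification*, arXiv:2610.17403.
11. Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv:2408.09341.
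12. P. McCullagh, *An asymptotic approximation for the permanent of a doubly stochastic matrix*, arXiv:1205.5723.
13. R. M. Neal, *Estimating ratios of normalizing constants using linked importance sampling*, arXiv:math/0511216.
14. W. P. Reinhardt and J. E. Hunter III, J. Chem. Phys. **97**, 1599 (1992); R. B. Grosse, S. Ancha and D. M. Roy, arXiv:1606.02275.
15. D. G. Wagner, Bull. Amer. Math. Soc. **48**, 53 (2011).
16. L. Gurvits, Electron. J. Combin. **15**, R66 (2008).
17. J. N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).
18. L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method* (Springer, 2011).
19. V. Bentkus, M. Bloznelis and F. Götze, J. Theoret. Probab. **9**, 765 (1996).
20. G. E. Crooks, Phys. Rev. E **60**, 2721 (1999).
21. F. Bach, Electron. J. Stat. **4**, 384 (2010).
22. H. Robbins, Ann. Math. Statist. **41**, 1397 (1970); T. Manole and A. Ramdas, IEEE Trans. Inform. Theory **69**, 4641 (2023).
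23. M. Jerrum, A. Sinclair and E. Vigoda, J. ACM **51**, 671 (2004).
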